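# Forged Edges: When Hidden Nodes Can Imitate Direct Connections in Pairwise Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Connectivity-contrastive learning (CCL) models each latent component as a network whose edges share one asymmetric causal function. In experiments it recovers the network well even when half of the nodes are masked. We ask whether masked nodes can *forge* an edge, that is, reproduce its effect on the observed distribution exactly. For causal functions of the form $r(x)t(y)$, with piecewise regular factors and light-tailed hidden potentials, we prove a dichotomy. If $r$ or $t$ is bounded, or is constant on some interval, then every edge between observed nodes is identifiable, with its direction and weight. This holds for any finite number of hidden nodes and any graph, without faithfulness or genericity. In all remaining cases, six hidden nodes forge an edge exactly, and every graph on the observed nodes is compatible with the data. Thus ReLU and tanh give identifiability, while leaky ReLU and softplus give none. We also obtain results for higher-order and for unknown causal functions.

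## 1 INTRODUCTION

A network is rarely measured in full. Unmeasured nodes act as common causes and as mediators, and a causal discovery method may report the resulting dependence as a direct connection. Identifiability results for this situation usually restrict the hidden part of the graph, or recover only an equivalence class or a subset of the edges (Hoyer et al., 2008; Chandrasekaran et al., 2012; Dai et al., 2026; Pham et al., 2026).

Morioka and Hyvärinen (2023) introduced CCL for networks whose edges all have the form $\lambda_{ab}\phi(s_a,s_b)$, with a shared asymmetric function $\phi$. Their theorems concern fully measured networks. In simulations, however, masking half of the nodes did little harm. Their later extension again reports robustness to latent confounders in experiments (Morioka and Hyvärinen, 2024).

The shared function suggests an explanation. A direct edge contributes a term of one particular shape to the log-density, and an integral over hidden nodes might be unable to take that shape. This fails for Gaussian and binary variables, where summing out the middle of a path produces an ordinary edge (Fisher, 1959). One may hope that continuous states and asymmetry rule such behaviour out. On the other hand, each hidden node brings an arbitrary potential function, which leaves much room for imitation.

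In this study we decide the question for $\phi(x,y)=r(x)t(y)$, the form used in all the CCL experiments. Asymmetry turns out to be insufficient. Edges are protected exactly when one of the two factors is bounded or has a flat piece. The protection then holds against every finite hidden network. Otherwise, the data carry no information at all about the edges. The rectifier and the sums of tanh functions used in the CCL experiments are both on the protected side, for different reasons.

## 2 MODEL DEFINITION

**Pairwise Model** We consider one latent component and omit its index. On a finite node set $\mathcal V$, its density is

$$p(\mathbf s)\propto\prod_{v\in\mathcal V}q_v(s_v)\prod_{u\ne v}\exp\big(\lambda_{uv}\phi(s_u,s_v)\big),\tag{1}$$

as in Eq. 2 of Morioka and Hyvärinen (2023). The potentials $q_v:\mathbb R\to(0,\infty)$ are measurable, and the right-hand side is integrable. If $\lambda_{uv}\neq0$ we write $u\to v$, and call $u$ a parent of $v$ and $v$ a child of $u$. Cycles are allowed.

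**Hidden Nodes** The nodes are split into an observed set $\mathcal O$ and a hidden set $\mathcal H$. Two models with the same $\mathcal O$ are *equivalent* if they give $(s_a)_{a\in\mathcal O}$ the same distribution. They may differ in all their potentials, in their weights, and in their numbers of hidden nodes. We mark the second model by a tilde. The observed edges are *identifiable* if equivalence implies $\lambda_{ab}=\tilde\lambda_{ab}$ for all distinct $a,b\in\mathcal O$.

**Observation Model** In CCL, several independent components are mixed inside each node. We take the demixing as given. Equivalent models remain indistinguishable after any mixing, so our negative result applies to the mixed data as well. Theorem 3 addresses the component-wise transformation that demixing leaves undetermined.

**Illustrative Example** Let $\phi(x,y)=r(x)t(y)$, with $r$ a leaky ReLU and $t(y)=y$. Join two observed nodes by a path $a\to g\leftarrow h\to b$ through hidden nodes $g,h$, with weights $\alpha,\frac12,1$. Choose the hidden potentials to be standard Gaussian in the variables $Y=t(s_g)$ and $Z=r(s_h)$. For $(s_a,s_b)=(x,y)$, the hidden nodes contribute

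$$\iint e^{-\frac{Y^2}{2}-\frac{Z^2}{2}+\frac{YZ}{2}+\alpha r(x)Y+Zt(y)}\,dY\,dZ\ \propto\ e^{\frac23\left(\alpha^2r(x)^2+\alpha r(x)t(y)+t(y)^2\right)}.\tag{2}$$

The squares can be absorbed into $q_a$ and $q_b$. What remains is an edge $a\to b$ of weight $2\alpha/3$. Thus an edge can be forged even when $\phi$ is asymmetric and the graph is a tree.

## 3 IDENTIFIABILITY WITH HIDDEN NODES

A *plateau* of a function is a nonempty open interval on which it is constant. Our main result is the following theorem, proven in Supplementary Material A.

**Theorem 1.** *Fix $\phi$, and assume the following:*

1. *($\phi$) We have $\phi(x,y)=r(x)t(y)$, where $r,t$ are continuous and $1,r,t$ are linearly independent.*

2. *(Pieces) A locally finite set of points cuts $\mathbb R$ into open intervals on which $r,t$ are $C^1$. On each interval, each of $r',t'$ is either nowhere zero or identically zero, and they are not both identically zero.*

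3. *($q$) In all models considered, every hidden node $h$ satisfies*
$$\int q_h(s)\,e^{c\,r(s)+c'\,t(s)}\,ds<\infty$$
*for all real $c,c'$, where we set $c=0$ if $h$ has no child and $c'=0$ if $h$ has no parent.*

*Then:*

*(a) If $r$ or $t$ is bounded or has a plateau, the observed edges are identifiable.*

*(b) Otherwise, for every model and every choice of numbers $(\tilde\lambda_{ab})_{a\ne b\in\mathcal O}$, there is an equivalent model with these observed weights. It has at most six additional hidden nodes per altered weight, each of them a source or a sink.*

Part (a) holds for every value of the weights. In particular, it covers an edge whose endpoints are also joined by many hidden confounders and mediators, even if their effects are tuned against it.

For smooth factors, Assumption 1 is exactly the asymmetry assumption of CCL, specialized to products. Assumption 2 holds for the usual activation functions when $t(y)=y$. Assumption 3 says that the conditional distribution of a hidden node is defined for every input it could be given, as with Gaussian noise. In part (a) it is needed only when one factor is bounded and the other is not. Section 5 shows that it cannot be dropped there.

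Three mechanisms give part (a).

- **A plateau.** With positive probability all hidden nodes lie on the plateau. Their total input to an observed node therefore has atoms, at locations that no other observed node can move. A direct edge would shift these atoms continuously.
- **One bounded factor.** The hidden input saturates at extreme values of an observed node, and only the direct input remains visible.
- **Two bounded factors.** Extreme real values reveal nothing. After analytic continuation, however, an edge grows faster than any hidden contribution.

Part (b) goes beyond the example of Section 2 when a factor is bounded on one side, as softplus is. No single node can then send a Gaussian signal. By Cramér's decomposition theorem, neither can a linear combination of independent nodes. We show that three coupled nodes can, with suitably sparse potentials.

## 4 ALTERNATIVE THEORY

Two of these mechanisms work under different assumptions. First, the analytic argument extends to sums of products. The proof is in Supplementary Material B.

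**Theorem 2.** *Fix $\phi$, and assume the following:*

4. *(Order $K$) We have $\phi(x,y)=\sum_{k=1}^Kr_k(x)t_k(y)$, where all $r_k,t_k$ are bounded on $\mathbb R$ and extend to meromorphic functions on $\mathbb C$. Moreover, $\phi$ is not a function of $x$ plus a function of $y$.*

*Then equivalent models satisfy $|\lambda_{ab}-\tilde\lambda_{ab}|=|\lambda_{ba}-\tilde\lambda_{ba}|$ for all distinct observed $a,b$. In particular, among graphs in which no pair has edges in both directions, the observed adjacencies and absolute weights are identifiable. If $1,r_1,\dots,r_K,t_1,\dots,t_K$ are linearly independent, the observed edges are identifiable.*

This covers finite expansions in logistic or tanh functions, Gaussian bumps, sines and cosines, and bounded rational functions.

Second, the saturation argument does not require knowledge of $\phi$. The proof is in Supplementary Material C.

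**Theorem 3.** *Consider equivalent models with causal functions $r(x)t(y)$ and $\tilde r(x)\tilde t(y)$. In addition to Assumptions 1–3 for each, assume the following:*

5. *(Saturation) The functions $r,\tilde r$ are bounded, and $t,\tilde t$ are unbounded.*

6. *($\lambda$) Each model has at least one edge between observed nodes.*

*Then $\tilde r$ is an affine function of $r$, and there is $c\ne0$ such that $\tilde\lambda_{ab}=c\lambda_{ab}$ for all distinct observed $a,b$.*

Applying one diffeomorphism $k$ of $\mathbb R$ at every node replaces $(r,t)$ by $(r\circ k^{-1},t\circ k^{-1})$ and preserves these assumptions. Theorem 3 therefore also applies when the component is known only up to such a transformation.

## 5 EXAMPLES

### 5.1 Common Causal Functions

For $\phi(x,y)=r(x)\,y$, Theorem 1 and Eq. 2 give the following.

| $r$ | Relevant property | Observed edges |
|---|---|---|
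| tanh, logistic, sine | bounded | identifiable |
| ReLU, squared ReLU, soft threshold | plateau | identifiable |
| leaky ReLU, $x^3$, sinh | onto $\mathbb R$, no plateau | forged by two hidden nodes |
| softplus, ELU, GELU, $e^x$, $x^2$ | onto a half-line, no plateau | forged by six hidden nodes |

### 5.2 Role of the Assumptions

**Tails** Take the bounded sigmoid $r(x)=\arctan e^x$ and $t(y)=y$. Consider the path $a\to g\to h\leftarrow b$ with weights $1/\pi,1,1$ and hidden potentials

$$q_g(u)=(1+e^{2u})^{-1/2},\qquad q_h(z)=(1+e^{\pi z})^{-1}.$$

These violate Assumption 3. Euler's integral $\int e^{\theta z}(1+e^z)^{-1}dz=\pi/\sin\pi\theta$, valid for $0<\theta<1$, gives

$$\int q_h(z)e^{(r(u)+r(y))z}\,dz=\frac1{\sin(r(u)+r(y))}=\frac{\sqrt{(1+e^{2u})(1+e^{2y})}}{e^u+e^y}.$$

Multiply by $q_g(u)e^{r(x)u/\pi}$ and apply Euler's integral again. The hidden nodes contribute

$$\frac{\pi}{\sin r(x)}\cdot e^{-y}\sqrt{1+e^{2y}}\cdot e^{r(x)y/\pi},$$

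which is an edge $a\to b$ of weight $1/\pi$. Boundedness alone is therefore not enough.

**Positivity** If potentials could vanish, hidden ReLU nodes could avoid their plateau, and the construction for part (b) would forge an edge.

**Continuity** If $r,t$ are indicators of half-lines, a hidden path $a\to h\to b$ contributes a positive function of the two bits $r(x),t(y)$. Every such function is an edge factor times node factors.

## 6 DISCUSSION

The theorems concern exact distributions. They provide no rate of estimation, and they do not show that the CCL estimator is consistent with hidden nodes. Indeed, take $\mathcal O=\{a,b\}$ in Theorem 1(a). If $a,b$ are dependent but not adjacent, their marginal is not a two-node model of the form (1) for any weights. A method that fits this form to every pair is then using an approximation.

The potentials in Eq. 1 are free, so a hidden sink need not integrate to a constant and can act as a selection variable. Theorem 1(b) uses this freedom, and makes no claim about structural equation models. The plateau argument does carry over to the ReLU structural equations simulated by Morioka and Hyvärinen (2023, Eq. 29). Their normalizing constants add a positive factor depending only on the values $r(s_v)$, and the proof in Section A.2 is unchanged by such a factor.

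We do not have a necessary and sufficient condition for causal functions of higher order. We also leave open an analogue of Theorem 3 for plateaus.

## 7 CONCLUSION

In pairwise models with causal function $r(x)t(y)$, hidden nodes can either forge every edge or forge none. Under Assumptions 1–3, they can forge none exactly when one factor is bounded or has a plateau. Robustness to latent confounders thus depends on a property of the nonlinearity that is separate from its asymmetry.

## A PROOF OF THEOREM 1

Two normalizations preserve the assumptions. We may exchange $r$ and $t$ while transposing the weights. We may also replace $r$ or $t$ by a nonconstant affine function of itself, which only rescales the weights and tilts the potentials. In part (a) we can therefore assume that $r$ is the factor that is bounded or has a plateau.

### A.1 Reduction to Two Nodes

Take two equivalent models and distinct $a,b\in\mathcal O$. Put

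$$\lambda=\lambda_{ab}-\tilde\lambda_{ab},\qquad\mu=\lambda_{ba}-\tilde\lambda_{ba}.$$

Since the ordered pair is arbitrary, it suffices to prove $\lambda=0$.

Fix the values of the other observed nodes. As a function of $(s_a,s_b)=(x,y)$, the hidden nodes contribute

$$M(x,y)=\int\exp\sum_{h\in\mathcal H}\big[\lambda_{ah}\phi(x,s_h)+\lambda_{ha}\phi(s_h,x)+\lambda_{bh}\phi(y,s_h)+\lambda_{hb}\phi(s_h,y)\big]\,dm.\tag{3}$$

The measure $m$ collects the factors involving neither $a$ nor $b$. It has a positive density on $\mathbb R^{\mathcal H}$, and is a point mass if $\mathcal H$ is empty. By Fubini's theorem we can choose the fixed values so that, for almost every $(x,y)$, both $M$ and $\tilde M$ are finite and

$$e^{\lambda\phi(x,y)+\mu\phi(y,x)}M(x,y)=A(x)B(y)\tilde M(x,y),\tag{4}$$

with positive functions $A,B$.

For $\phi(x,y)=r(x)t(y)$, the exponent in Eq. 3 equals

$$r(x)T_a+t(x)R_a+r(y)T_b+t(y)R_b,$$

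where $R_v=\sum_h\lambda_{hv}r(s_h)$ and $T_v=\sum_h\lambda_{vh}t(s_h)$.

Let $X\subset\mathbb R$ be a set of full measure such that, for each $x\in X$, Eq. 4 holds with finite terms for almost every $y$. For $x_1,x_2\in X$, put $\delta_r=r(x_1)-r(x_2)$ and $\delta_t=t(x_1)-t(x_2)$. Eliminating $B$ gives, for almost every $y$,

$$e^{\lambda\delta_rt(y)+\mu\delta_tr(y)}M(x_1,y)\tilde M(x_2,y)=\frac{A(x_1)}{A(x_2)}\,\tilde M(x_1,y)M(x_2,y).\tag{5}$$

### A.2 The Case of a Plateau

By Assumption 2, there is an open interval $J$ on which $r$ is constant and $t'\ne0$. For $y\in J$,

$$M(x_i,y)=\int e^{t(y)\rho}\,\nu_i(d\rho),$$

where $\nu_i$ is the image under $R_b$ of a measure with positive density on $\mathbb R^{\mathcal H}$. The set of atoms of $\nu_i$ is therefore

$$\mathcal A=\{\rho:\{R_b=\rho\}\text{ has positive Lebesgue measure}\}.$$

This set is countable and does not depend on $x_i$. It is nonempty because $R_b$ is constant on $J^{\mathcal H}$. If $\mathcal H$ is empty, then $\mathcal A=\{0\}$. Define $\tilde\nu_i$ and $\tilde{\mathcal A}$ in the same way.

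Eq. 5 equates two finite Laplace transforms almost everywhere on the interval $t(J)$. By uniqueness of Laplace transforms, the translate of $\nu_1*\tilde\nu_2$ by $\lambda\delta_r$ is a positive multiple of $\tilde\nu_1*\nu_2$. Both convolutions have the atom set $\mathcal S=\mathcal A+\tilde{\mathcal A}$. Hence

$$\lambda\big(r(x_1)-r(x_2)\big)\in\mathcal S-\mathcal S\qquad\text{for all }x_1,x_2\in X.$$

The set on the right is countable. Since $r$ is strictly monotone on some interval, $r(X)$ is uncountable. Thus $\lambda=0$.

### A.3 The Case of Bounded $r$ and Unbounded $t$

Now $R_a,R_b$ are bounded. Each edge term in the log-density of $m$ is either bounded or at most a constant times $|t(s_h)|$, for a hidden node $h$ that has a parent. Assumption 3 therefore gives

$$\int e^{c(|T_a|+|T_b|)}\,dm<\infty\qquad\text{for every }c.$$

For fixed $x$ there is a constant $C$, independent of $y$, such that

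$$\int e^{t(y)R_b}\,dm_-\le M(x,y)\le\int e^{t(y)R_b}\,dm_+,\qquad dm_\pm=e^{\pm C(1+|T_a|+|T_b|)}\,dm.$$

Both $m_\pm$ are finite and have the same null sets as $m$. Hence $\log M(x,y)/t(y)$ tends to the essential supremum of $R_b$ as $t(y)\to+\infty$, and to its essential infimum as $t(y)\to-\infty$. Neither limit depends on $x$. Consequently

$$\log\frac{M(x_1,y)}{M(x_2,y)}=o(|t(y)|)\qquad\text{as }|t(y)|\to\infty,\tag{6}$$

and the left-hand side is bounded on every set where $t(y)$ is bounded. The same holds for $\tilde M$.

Choose $x_1,x_2\in X$ with $\delta_r\neq0$. Since $t$ is continuous and unbounded, Eq. 5 holds along a sequence with $|t(y)|\to\infty$. Taking logarithms and dividing by $t(y)$ gives $\lambda=0$.

### A.4 The Case of Bounded $r$ and $t$

We use the following standard facts about analytic subsets of $\mathbb C^n$ (Chirka, 1989).

- Any intersection of analytic sets is analytic. An analytic set is a locally finite union of irreducible components, and any union of its components is analytic.
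- An entire function that does not vanish identically on an irreducible analytic set is nonzero on a dense subset of it.
- An irreducible analytic set of positive dimension is unbounded and satisfies the maximum modulus principle.
- An analytic curve in $\mathbb C^2$ on which one coordinate is a proper map is the zero set of a monic polynomial in the other coordinate, whose coefficients are entire functions of the first.

We also use the existence of Jensen measures (Bishop, 1963). If $K\subset\mathbb C^n$ is compact and $|f(0)|\le\max_K|f|$ for all entire $f$, then there is a probability measure $\omega$ on $K$ such that

$$\log|f(0)|\le\int\log|f|\,d\omega\qquad\text{for all entire }f.\tag{7}$$

Applying Eq. 7 to $e^{\pm f}$ and $e^{\pm if}$ shows that $\int f\,d\omega=f(0)$.

**Lemma 1.** *Let $\Gamma\subset\mathbb R^n$, $n\geq1$, be connected, contain $0$, and span $\mathbb R^n$. Let $\mathcal Z$ be the smallest analytic subset of $\mathbb C^n$ containing $\Gamma$. Let $\Delta$ be an $n\times n$ matrix, and let $F,G$ be entire on $\mathbb C^n\times\mathbb C^n$, with $|F|,|G|\le Ce^{\tau(|u|+|v|)}$. Suppose that on $\Gamma\times\Gamma$ we have $F\ne0$ and*

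$$e^{u^\top\Delta v}F(u,v)=G(u,v).\tag{8}$$

*(i) There is a nonzero $\xi\in\mathbb C^n$ such that $v\mapsto\xi^\top\Delta v$ and $u\mapsto u^\top\Delta\xi$ are bounded on $\mathcal Z$.*

*(ii) If $n=2$, no nonzero linear function is bounded on $\mathcal Z$.*

*Proof.* (i) By minimality of $\mathcal Z$, applied to one variable at a time, Eq. 8 holds on $\mathcal Z\times\mathcal Z$. Minimality also shows that every component of $\mathcal Z$ meets $\Gamma$. Thus $F(0,v)\ne0$ for a dense set of $v\in\mathcal Z$, and likewise $F(u,0)\ne0$ for a dense set of $u\in\mathcal Z$.

The point $0$ is not isolated in $\Gamma$, so it lies on a component of positive dimension. By the maximum principle, for each $R>0$ there is a Jensen measure $\omega_R$ on $\mathcal Z\cap\{|u|=R\}$. Rescale these measures by $u\mapsto u/R$, and let $\omega$ be a weak limit along a sequence $R\to\infty$. It is a probability measure on the unit sphere, and

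$$\int\xi^\top c\,d\omega(\xi)=\int(\xi^\top c)^2\,d\omega(\xi)=0\qquad\text{for all }c\in\mathbb C^n.\tag{9}$$

Fix $v\in\mathcal Z$ with $F(0,v)\ne0$, and put $C_v=\log C+\tau|v|$. For $u\in\mathcal Z$ with $|u|=R$, Eq. 8 gives

$$\operatorname{Re}(u^\top\Delta v)\le\tau R+C_v-\log|F(u,v)|.$$

The right-hand side is nonnegative, so it also bounds the positive part of the left-hand side. By Eq. 7,

$$\int\big(\operatorname{Re}u^\top\Delta v\big)^+\,d\omega_R(u)\le\tau R+C_v-\log|F(0,v)|.$$

Define the real seminorm $N(c)=\int|\operatorname{Re}\xi^\top c|\,d\omega(\xi)$. Dividing by $R$, passing to the limit, and using the first identity in Eq. 9, we get $N(\Delta v)\le2\tau$. By density this holds for all $v\in\mathcal Z$. Exchanging the two variables, with the same measures $\omega_R$, gives $N(\Delta^\top u)\le2\tau$ for all $u\in\mathcal Z$.

Fix $\xi$ in the support of $\omega$. If $N(c)=0$, the linear function defined by $c$ is purely imaginary on this support. The second identity in Eq. 9 then forces it to vanish there, so $\xi^\top c=0$. In finite dimension, this implies $|\xi^\top c|\le C'N(c)$ for some $C'$ and all $c$. This proves (i).

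(ii) Let $\ell$ be a nonzero linear function. The set $\ell(\Gamma)$ is connected and has more than one point, so it is uncountable. Hence $\ell$ takes infinitely many values on some component $\mathcal Z_0$.

Suppose $\ell$ is bounded on $\mathcal Z_0$. Then $\mathcal Z_0$ is a curve, and a complementary linear coordinate is proper on it. Thus $\mathcal Z_0$ is the zero set of a monic polynomial in $\ell$ with entire coefficients. The roots are bounded, so the coefficients are bounded and hence constant. Then $\ell$ takes only finitely many values on $\mathcal Z_0$, a contradiction. □

Now normalize $r(0)=t(0)=0$, and put $\gamma=(r,t)^\top$ and $\Gamma=\gamma(\mathbb R)$. By Assumption 1, $\Gamma$ is connected and spans $\mathbb R^2$. All of $R_a,T_a,R_b,T_b$ are bounded, and $m$ is finite because $M$ is finite somewhere. Therefore

$$M(x,y)=L(\gamma(x),\gamma(y)),$$

where $L$ is the Laplace transform of a finite measure with compact support. It is entire, of exponential type, and positive at real points. Define $\tilde L$ likewise.

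Eliminate $A$ and $B$ from Eq. 4 by evaluating it at the four corners of a rectangle. The resulting identity is continuous, so it holds for all rectangles. Placing one corner at $(0,0)$ gives Eq. 8, with

$$\begin{aligned}F(u,v)&=L(u,v)\,L(0,0)\,\tilde L(u,0)\,\tilde L(0,v),\\ G(u,v)&=\tilde L(u,v)\,\tilde L(0,0)\,L(u,0)\,L(0,v),\end{aligned}\qquad\Delta=\begin{pmatrix}0&\lambda\\ \mu&0\end{pmatrix}.\tag{10}$$

Lemma 1 yields $\xi\ne0$ with $\Delta\xi=\Delta^\top\xi=0$. These equations say that $\lambda\xi=\mu\xi=0$. Hence $\lambda=\mu=0$, and part (a) is proven.

### A.5 Forging an Edge

**Lemma 2.** *Let $I$ be $\mathbb R$ or $(0,\infty)$. Let $w:\mathbb R\to(0,1]$ be continuous, with $w(u)\to1$ as $u\to+\infty$. There are continuous $f,g:\mathbb R\to[0,\infty)$, positive exactly on $I$, such that*

$$\langle f,g\rangle(z):=\int f(u+z)\,g(u)\,w(2u+z)\,du=1\qquad\text{for every }z\in\mathbb R.$$

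*Moreover, $f\le\frac12$, and $g$ has mass at most $2$ on every interval of length one.*

*Proof.* We construct increasing sequences $f_n,g_n$ of continuous integrable functions tending to zero at $\pm\infty$. They will satisfy the two stated bounds, and $c_n:=\langle f_n,g_n\rangle<1$ everywhere. By dominated convergence, each $c_n$ is continuous and tends to zero at $\pm\infty$.

Start with such a function $f_0=g_0$ that is positive exactly on $I$, is at most $\frac14$, and has integral at most $1$. Let $(z_n)$ run through $\frac12\mathbb Z$, taking every value infinitely often. At step $n$, put

$$e_n(z)=\tfrac14\big(1-c_n(z)\big)\max\{0,\,1-2|z-z_n|\}.$$

For a large number $N$, let $\alpha(u)=e_n(u-N)$, and let $\beta$ be a continuous probability density supported in $[N,N+1/N]$. Set

$$f_{n+1}=f_n+\alpha,\qquad g_{n+1}=g_n+\beta.$$

For large $N$, both additions are supported in $(n,\infty)$. The bounds on $f_n$ and $g_n$ persist, because $f_n$ and the tail mass of $g_n$ tend to zero. We have

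$$c_{n+1}=c_n+\langle\alpha,\beta\rangle+\langle\alpha,g_n\rangle+\langle f_n,\beta\rangle.$$

Choose $K$ such that $c_n+e_n\le\frac14$ outside $[-K,K]$. As $N\to\infty$, the three new terms behave as follows.

- The term $\langle\alpha,\beta\rangle$ tends to $e_n$ uniformly.
- The value $\langle\alpha,g_n\rangle(z)$ is at most one quarter of the mass of $g_n$ on the unit interval centred at $N+z_n-z$. It is thus at most $\frac12$, and tends to zero uniformly for $z\le K$.
- The value $\langle f_n,\beta\rangle(z)$ is at most $\sup_{u\ge N}f_n(u+z)$. It is thus at most $\frac12$, and tends to zero uniformly for $z\ge-K$.

On $[-K,K]$, therefore, $c_{n+1}$ tends uniformly to $c_n+e_n$, whose maximum is below $1$. Outside this interval, $c_{n+1}\le\frac34+o(1)$ uniformly. We can thus choose $N$ so that everywhere

$$c_n+e_n-2^{-n}\le c_{n+1}<1.$$

The additions are locally finite, so the limits $f,g$ are continuous. By monotone convergence, $c_n\uparrow c=\langle f,g\rangle\le1$. The last display shows that $\sum_ne_n(z)<\infty$ for every $z$. On the other hand, $|z-z_n|\le\frac14$ for infinitely many $n$, and for these $e_n(z)\ge(1-c(z))/8$. Hence $c(z)=1$. □

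Suppose now that $r,t$ are unbounded and have no plateau. After an affine normalization, the interiors $I_r,I_t$ of their ranges are each $\mathbb R$ or $(0,\infty)$.

**Prescribing a potential** Let $n(s)$ be the standard Gaussian density. By Assumption 2, the image of $n(s)\,ds$ under $r$ has a density $\rho$ that is positive and finite almost everywhere on $I_r$. Given a positive function $\psi$ on $I_r$, put

$$q(s)=n(s)\,\frac{\psi(r(s))}{\rho(r(s))},$$

and set $q=1$ on the null set where this is not a positive number. The image of $q(s)\,ds$ under $r$ is then $\psi(u)\,du$. So a potential can be prescribed freely in the variable $r(s)$. The same holds for $t(s)$.

**A Gaussian signal from three nodes** Let $w(u)=\int_{I_t}n(T-u)\,dT$, and take $f,g$ from Lemma 2 with $I=I_r$. Introduce hidden nodes $1\to3\leftarrow2$ with unit weights. In the variables $U_1=r(s_1)$, $U_2=r(s_2)$ and $T=t(s_3)$, give them the potentials

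$$f(U_1)e^{-U_1^2},\qquad g(U_2)e^{-U_2^2},\qquad n(T).$$

Integrating over $T\in I_t$ produces the factor $e^{(U_1+U_2)^2/2}\,w(U_1+U_2)$, and leaves

$$f(U_1)\,g(U_2)\,w(U_1+U_2)\,e^{-(U_1-U_2)^2/2}.$$

By Lemma 2, the image of this measure under $Z=r(s_1)-r(s_2)$ is exactly $e^{-Z^2/2}\,dZ$.

Exchanging $r$ and $t$ gives three more hidden nodes $4\leftarrow6\to5$, for which $Y=t(s_4)-t(s_5)$ has the measure $e^{-Y^2/2}\,dY$.

**Connecting the signals** Add edges from $1,2$ to $4,5$, from $a$ to $4,5$, and from $1,2$ to $b$, with weights chosen so that their terms sum to

$$\tfrac12ZY+\alpha\,r(s_a)Y+Z\,t(s_b),\qquad\alpha=\tfrac32(\lambda_{ab}-\tilde\lambda_{ab}).$$

Integrating out the six nodes gives exactly Eq. 2. Replace $\lambda_{ab}$ by $\tilde\lambda_{ab}$, multiply $q_a$ by $e^{-2\alpha^2r^2/3}$, and multiply $q_b$ by $e^{-2t^2/3}$. By Tonelli's theorem the new model is integrable, and its marginal on the original nodes is the original density.

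Nodes $1,2,6$ are sources and nodes $3,4,5$ are sinks. The Gaussian factors in their potentials and the bounds in Lemma 2 give Assumption 3. Repeating the construction for each altered weight proves part (b). □

## B PROOF OF THEOREM 2

Up to functions of one variable, which are absorbed into the potentials, write

$$\phi(x,y)=\gamma(x)^\top\Phi\,\gamma(y).$$

Here $\Phi$ is a real matrix, and the entries of $\gamma$ are real linear combinations of the functions $r_k-r_k(0)$ and $t_k-t_k(0)$. Choose such a representation of minimal dimension $n$. By Assumption 4, $n\ge1$. Minimality implies that $\Gamma=\gamma(\mathbb R)$ spans $\mathbb R^n$. It also implies $\ker\Phi\cap\ker\Phi^\top=\{0\}$, since a common null direction could be projected out.

Eq. 4 holds for any $\phi$. Since $\gamma$ is bounded, the derivation of Eq. 10 gives Eq. 8 with $\Delta=\lambda\Phi+\mu\Phi^\top$.

Let $\Omega$ be the complex plane with the poles of $\gamma$ removed. The preimage of $\mathcal Z$ under $\gamma$ is an analytic subset of the connected set $\Omega$ and contains $\mathbb R$. Hence $\gamma(\Omega)\subset\mathcal Z$. For a nonzero linear function $\ell$, the function $\ell\circ\gamma$ is meromorphic and nonconstant, so it is unbounded on $\Omega$. Thus no nonzero linear function is bounded on $\mathcal Z$.

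Lemma 1(i) now gives $\xi\ne0$ with

$$\lambda\Phi\xi+\mu\Phi^\top\xi=0,\qquad\mu\Phi\xi+\lambda\Phi^\top\xi=0.$$

If $\lambda^2\ne\mu^2$, these equations force $\Phi\xi=\Phi^\top\xi=0$, a contradiction. Hence $|\lambda|=|\mu|$.

Under the linear independence condition, we can take $\gamma$ to consist of all $2K$ centred functions, with $\Phi=\begin{pmatrix}0&I\\0&0\end{pmatrix}$. The two equations then give $\lambda\xi=\mu\xi=0$, so $\lambda=\mu=0$. □

## C PROOF OF THEOREM 3

For distinct observed $a,b$, let $p(x,y)$ be the observed density obtained from Eq. 1 at $(s_a,s_b)=(x,y)$, with the other observed nodes set to zero. Define

$$D(y)=\log\frac{p(x_1,y)\,p(x_2,0)}{p(x_2,y)\,p(x_1,0)}.$$

The observed potentials cancel in this expression. By the integrability shown in Section A.3, the hidden contribution is continuous in all observed variables. The two models therefore give the same $D$ at every point.

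Eq. 6 gives

$$D(y)=\lambda_{ab}\big(r(x_1)-r(x_2)\big)\,t(y)+o(|t(y)|)\quad\text{as }|t(y)|\to\infty,$$

and $|D(y)|\le C(1+|t(y)|)$ for all $y$. The corresponding statements hold for the second model.

Choose $y_n$ with $|t(y_n)|\to\infty$. Apply these estimates to an observed edge of the first model, with $r(x_1)\ne r(x_2)$. This gives $|t(y_n)|=O(1+|\tilde t(y_n)|)$, so $|\tilde t(y_n)|\to\infty$. An observed edge of the second model then gives $|\tilde t(y_n)|=O(|t(y_n)|)$. Along a subsequence, $\tilde t(y_n)/t(y_n)$ thus converges to a finite $\kappa\ne0$.

Dividing $D(y_n)$ by $t(y_n)$ yields

$$\lambda_{ab}\big(r(x_1)-r(x_2)\big)=\kappa\,\tilde\lambda_{ab}\big(\tilde r(x_1)-\tilde r(x_2)\big)$$

for all distinct observed $a,b$ and all $x_1,x_2$. A pair with $\lambda_{ab}\ne0$ shows that $\tilde r$ is a nonconstant affine function of $r$. The same identity then shows that the two weight matrices are proportional. □

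## D RELATED WORKS

**Pairwise Models with Hidden Nodes** For binary variables, replacing an edge by a hidden structure is the classical decoration transformation (Fisher, 1959). Hidden binary units can also create general higher-order interactions (Montúfar and Rauh, 2017; Bresler et al., 2019). For Gaussian variables, Chandrasekaran et al. (2012) separate direct edges from hidden effects under sparsity and incoherence conditions. Theorem 1 concerns continuous asymmetric interactions, and its criterion places no condition on the graph. The theorems of Morioka and Hyvärinen (2023, 2024) assume that the variables behind the measurements themselves follow the pairwise model, a property that marginalization need not preserve.

**Structural Equation Models with Hidden Nodes** In linear non-Gaussian models, direct effects can remain ambiguous even when ancestral relations are identifiable (Hoyer et al., 2008; Salehkaleybar et al., 2020). Dai et al. (2026) characterize distributional equivalence in such models. For additive nonlinear models, Maeda and Shimizu (2021) resolve pairs with no unobserved causal or backdoor path, and Pham et al. (2026) give sufficient conditions for some of the remaining pairs. These are different model classes from Eq. 1, and the additive ones allow a separate nonlinearity on each edge. With a shared function, Theorem 1(a) resolves every observed pair.

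**Proof Techniques** Eq. 2 is a Hubbard–Stratonovich integral. Section A.3 is a version of identification at infinity (Chamberlain, 1986; D'Haultfœuille and Maurel, 2013). The growth estimate in Lemma 1 follows the pattern of Nevanlinna's first main theorem, with Jensen measures in place of circle averages. Lemma 2 is a weighted, continuous analogue of the greedy construction of perfect difference sets of integers (see Cilleruelo and Nathanson, 2008).
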